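\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\RQK}{\hat m_{\mathrm{RQK}}}
\newcommand{\KR}{\hat m_{\mathrm{KR}}}

\title{\bf A Short Proof of the Consistency of\\ Rational Quadratic Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
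\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the weak consistency theorem of Song and Joseph for rational quadratic kriging. The original proof passes to inverse-distance weighting and then quotes the theory of the Hilbert kernel estimate. We replace both steps with the strong law of large numbers and the fact that the weight of an observation decreases with its distance. The argument allows arbitrary positive coefficients with bounded ratio and does not need a bounded density. Short proofs of the two companion theorems are included. We also show that, under random sampling, the leave-one-out coefficients of Song and Joseph cannot satisfy both hypotheses of their theorem, and we prove that the conclusion holds for these coefficients without the bounded-ratio hypothesis.
\end{abstract}

\noindent{\it Keywords: Consistency; Hilbert kernel; Kernel regression; Rational kriging.}

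\section{Introduction}\label{sec:intro}

Kriging predicts an unknown function from scattered observations by means of a correlation kernel. When the length scale of the kernel is small, the ordinary kriging predictor falls back to a constant away from the data. Limit kriging \citep{J06} and rational kriging \citep{J25} counter this effect by taking a ratio of two interpolants. \citet{SJ} combined the rational form with the rational quadratic kernel and called the result rational quadratic kriging (RQK). Their main convergence theorem says that RQK is weakly consistent in the low-correlation regime, for noisy data and with no smoothness of the regression function. Two further theorems treat noiseless data.

Their proof compares RQK with kernel regression, uses a packing bound to control the length scale, and then compares kernel regression with inverse-distance weighting (IDW; \citealp{Sh}). The two limits that carry the probabilistic work, one for the variance and one for the bias, are quoted from the study of the Hilbert kernel estimate by \citet{DGK}. The extension to manifolds by \citet{WS} also takes that study as an input. Other analyses of IDW use the asymptotic moments of the weights \citep{MS} or represent the ordered distances by exponential variables \citep{BKS}. They give finer information under additional regularity assumptions.

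Consistency needs much less. At a typical point, the Hilbert kernel has infinite mean, so the sum of $n$ kernel values grows faster than $n$. The largest term, and the total from distant observations, are only of order $n$. This controls the variance and localizes the estimator. The local bias is controlled by writing each normalized weight as a mixture of indicators of balls. We use no order statistics, no growth rate for the normalizing sum, and no comparison with IDW.

The ingredients are classical. Checking that weights are individually small and concentrated near the target follows \citet{St}. Decomposing a decreasing radial kernel into balls is the usual treatment of approximate identities \citep[Chapter III]{Stein}; see \citet{GKP} for kernel regression. Here the decomposition is applied to the random normalized weight, so the denominator never has to be estimated separately in the local bias. The passage from pointwise to integrated error is as in \citet{D81}.

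Section \ref{sec:RQK} fixes notation, Section \ref{sec:conv} states the results, and Section \ref{sec:end} comments on their scope. The complete proof of the main theorem is in Appendices \ref{app:lemma} and \ref{app:main}. Nothing after them is needed for it.

\section{The rational quadratic kriging estimator}\label{sec:RQK}

Let $\cX=[0,1]^d$ and $\|\bx\|^2=\sum_k w_kx_k^2$, where the $w_k>0$ are fixed and sum to one. In this norm a cube of side $t$ has diameter $t$. Write $V$ for the volume of the unit ball. For fixed $p>0$ and a length scale $\theta>0$, the kernel is
\[
R(\bx,\bu)=\left(1+\|\bx-\bu\|^2/\theta^2\right)^{-p}.
\]
Given $n\ge2$ distinct points $\bx_i\in\cX$ with responses $y_i$, put $\bR=[R(\bx_i,\bx_j)]$ and let $\br=\br(\bx)$ have entries $r_i=R(\bx,\bx_i)$. For $\bc\in(0,\infty)^n$, the RQK predictor and the associated kernel regression estimator are
\[
\RQK(\bx)=\frac{\br^\top\bR^{-1}\mathrm{diag}(\bR\bc)\by}{\br^\top\bc},
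\qquad
\KR(\bx)=\sum_{i=1}^n a_iy_i,\quad a_i=\frac{c_ir_i}{\br^\top\bc}.
\]
\citet{SJ} use the leave-one-out coefficients
\begin{equation}\label{eq:loo}
c_i=\Big\{\sum_{j\ne i}R(\bx_i,\bx_j)\Big\}^{-1}.
\end{equation}
Unless \eqref{eq:loo} is specified, we let $\bc$ be any positive measurable function of the design points. The hypotheses below involve
\[
A_n=\frac{\max_i c_i}{\min_i c_i},
\qquad
\zeta_n=\zeta_n(\theta)=\max_i\sum_{j\ne i}R(\bx_i,\bx_j).
\]
For random designs, $\theta=\theta_n$ is a deterministic sequence.

\section{Convergence of the RQK predictor}\label{sec:conv}

We keep the first idea of \citet{SJ}, which is to compare RQK with kernel regression. The following explicit form of their Lemma 1 is proved from scratch in the Appendix, as are all the other results.

\begin{lemma}[Comparison with kernel regression]\label{lem:gap}
If $\zeta_n\le1/2$, then
\[
\sup_{\bx\in\cX}|\RQK(\bx)-\KR(\bx)|\le4A_n\zeta_n\|\by\|_\infty .
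\]
\end{lemma}

\begin{theorem}[Weak consistency]\label{thm:weak}
Let $(\bX_i,Y_i)$ be independent copies of $(\bX,Y)$, with $Y$ bounded and $\bX$ having a density $f$ on $\cX$. Put $m(\bx)=\Ex[Y\mid\bX=\bx]$ and take $p=d/2$. Assume
\[
\text{(i) }\ \theta_n\to0\ \text{ and }\ \zeta_n\pto0;
\qquad
\text{(ii) }\ A_n=\Op(1).
\]
Then
\begin{enumerate}
\item $\RQK(\bx)\pto m(\bx)$ for almost every $\bx$ with $f(\bx)>0$;
\item $\int_{\cX}|\RQK(\bx)-m(\bx)|f(\bx)\,d\bx\pto0$.
\end{enumerate}
\end{theorem}

Theorem 1 of \citet{SJ} is the case in which $f$ is bounded and $\bc$ is given by \eqref{eq:loo}. The first step of our proof also yields their Theorem 2, without its assumption $\sum_n n\theta_n^d<\infty$.

\begin{theorem}[Continuous functions without noise]\label{thm:strong}
Let the $\bX_i$ be i.i.d.\ with density $f$ on $\cX$, let $Y_i=m(\bX_i)$ with $m$ continuous, and take $p\ge d/2$. Under (i) and (ii), both conclusions of Theorem \ref{thm:weak} hold. They hold almost surely if, in addition, $\zeta_n\to0$ and $\sup_nA_n<\infty$ almost surely.
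\end{theorem}

For a deterministic design, define the fill distance, separation distance and modulus of continuity by
\[
h_n=\sup_{\bx\in\cX}\min_{i\le n}\|\bx-\bx_i\|,\quad
q_n=\tfrac12\min_{i<j\le n}\|\bx_i-\bx_j\|,\quad
\varphi_m(t)=\sup_{\|\bx-\bu\|\le t}|m(\bx)-m(\bu)|.
\]
Let $\psi_{p,n}(t)=(h_n/t)^{2p-d}$ if $p>d/2$, and $\psi_{p,n}(t)=\log(1/t)/\log(1/h_n)$ if $p=d/2$.

\begin{theorem}[Designs with bounded mesh ratio]\label{thm:det}
Let $\rho=\sup_nh_n/q_n<\infty$, let $y_i=m(\bx_i)$ with $m$ continuous, and take $p\ge d/2$ and the coefficients \eqref{eq:loo}. Put $\bar\theta_n=c_0q_n^{1+\delta}$ with $c_0,\delta>0$. Then $\zeta_n(\bar\theta_n)\to0$. Whenever $\zeta_n(\bar\theta_n)\le1/2$ and $0<\theta\le\bar\theta_n$,
\[
\|\RQK-m\|_\infty\le C\zeta_n(\bar\theta_n)\|m\|_\infty
+C\inf_{h_n\le t\le1}\{\varphi_m(t)+2\|m\|_\infty\psi_{p,n}(t)\},
\]
where $C$ depends only on $(d,p,\rho,\mathbf w)$.
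\end{theorem}

This is Theorem 3 of \citet{SJ}, with the proviso $\zeta_n(\bar\theta_n)\le1/2$ added. The proviso excludes finitely many $n$, and a restriction of this kind is implicit in their use of diagonal dominance. Related bounds for Shepard approximation are due to \citet{Fa} and \citet{SSW}.

The hypotheses of Theorem \ref{thm:weak} need a comment. Condition (i) does not involve $\bc$. It holds whenever $\theta_n$ decreases fast enough, since $\zeta_n(\theta)\downarrow0$ as $\theta\downarrow0$ for each $n$. Given (i), condition (ii) holds for $\bc=\mathbf 1$ and for $c_i=1/\sum_{j=1}^nR(\bX_i,\bX_j)$. For the leave-one-out choice, however, the closest pair of sample points receives coefficients that are far too small.

\begin{proposition}[Failure of the bounded ratio]\label{prop:fail}
Let the $\bX_i$ be i.i.d.\ with a bounded density on $\cX$, and take $p\ge d/2$ and the coefficients \eqref{eq:loo}. Then (i) implies $A_n\pto\infty$.
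\end{proposition}

Read literally with \eqref{eq:loo}, Theorems 1 and 2 of \citet{SJ} therefore have incompatible hypotheses. Our proofs of Theorems \ref{thm:weak} and \ref{thm:strong} make no use of this. With some additional work, the same method gives the intended conclusion for \eqref{eq:loo}.

\begin{theorem}[Weak consistency with leave-one-out coefficients]\label{thm:loo}
If $f$ is bounded and $\bc$ is given by \eqref{eq:loo}, then Theorem \ref{thm:weak} holds without assumption (ii).
\end{theorem}

\section{Conclusion}\label{sec:end}

Weak consistency of RQK follows from a matrix identity, the strong law of large numbers and Lebesgue's differentiation theorem. For the leave-one-out coefficients, the bounded-ratio hypothesis fails, but weak consistency does not require it. We have removed it only for $p=d/2$ and convergence in probability; the remaining cases of Theorem \ref{thm:strong} are not settled here for those coefficients. As in \citet{SJ}, the results concern the low-correlation regime and do not cover length scales fitted by cross-validation.

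\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Proofs of theoretical results}

\subsection{Proof of Lemma \ref{lem:gap}}\label{app:lemma}

\begin{proof}
The matrix $\bE=\bR-\mathbf I$ is symmetric, with nonnegative entries and row sums at most $\zeta_n\le1/2$. So $\bR$ is invertible, and $\bz=\bR^{-1}\br=\br-\bE\bz$ satisfies $\|\bz\|_1\le2\|\br\|_1$. The numerators of the two weights of $y_i$ differ by
\[
z_i[\bR\bc]_i-c_i[\bR\bz]_i=\sum_jE_{ij}(z_ic_j-c_iz_j).
\]
By symmetry of $\bE$,
\begin{equation}\label{eq:gap}
|\RQK(\bx)-\KR(\bx)|\le\frac{2\|\by\|_\infty}{\br^\top\bc}\sum_{i,j}c_iE_{ij}|z_j|.
\end{equation}
The sum is at most $2\zeta_n\|\br\|_1\max_ic_i$, and $\br^\top\bc\ge\|\br\|_1\min_ic_i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}\label{app:main}

\begin{proof}
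Let $|Y|\le B$. Lebesgue's differentiation theorem states that an integrable $\phi$ satisfies $\int_{\|\bu-\bx\|\le t}|\phi(\bu)-\phi(\bx)|\,d\bu=o(t^d)$ as $t\downarrow0$, for almost every $\bx$. Fix $\bx$ with $f(\bx)>0$ at which this holds for $f$ and $mf$, both extended by zero. With $T_i=\|\bX_i-\bx\|$ and $G_i=|m(\bX_i)-m(\bx)|$, it follows that
\begin{equation}\label{eq:leb}
\Pb\{T_i\le t\}\sim Vf(\bx)t^d,\qquad
\Ex[G_i\Ind\{T_i\le t\}]=o(t^d).
\end{equation}
Put $k_i=(\theta_n^2+T_i^2)^{-p}$, $S_n=\sum_ik_i$ and $v_i=k_i/S_n$. Since $k_i$ is proportional to $r_i$, we have $a_i\le A_nv_i$.

\medskip\noindent\emph{Step 1: $\max_iv_i\pto0$.}
By \eqref{eq:leb}, $\Ex T_1^{-d}=\int_0^\infty\Pb\{T_1^d<1/s\}\,ds=\infty$. For fixed $\tau>0$ we have $\theta_n\le\tau$ eventually, so the strong law gives $\liminf S_n/n\ge\Ex(\tau^2+T_1^2)^{-p}$ almost surely. Letting $\tau\downarrow0$ along a sequence,
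\begin{equation}\label{eq:slln}
S_n/n\to\infty\quad\text{almost surely}.
\end{equation}
On the other hand, \eqref{eq:leb} gives $\Pb\{\max_ik_i>Mn\}\le n\Pb\{T_1^d<1/(Mn)\}\le C/M$ for all $M>0$, with $C$ independent of $n$ and $M$. Thus $\max_ik_i=\Op(n)$, and the claim follows.

\medskip\noindent\emph{Step 2: $\sum_iv_iG_i\pto0$.}
Given $\varepsilon>0$, use \eqref{eq:leb} to choose $\delta>0$ with
\[
\Ex[(G_i-\varepsilon)\Ind\{T_i\le t\}]\le0\qquad\text{for all }t\le\delta .
\]
Hold the $\bX_j$ with $j\ne i$ fixed. Then $v_i=k_i/(k_i+\sum_{j\ne i}k_j)$ is a continuous decreasing function of $T_i$. For each $s\in(0,1)$, the event $\{v_i\ge s,\ T_i\le\delta\}$ is therefore empty or of the form $\{T_i\le t\}$ with $t\le\delta$. Integrating over $s$, and then over the other points, gives $\Ex[(G_i-\varepsilon)v_i\Ind\{T_i\le\delta\}]\le0$. Since $\sum_iv_i=1$,
\[
\Ex\sum_{T_i\le\delta}v_iG_i\le\varepsilon .
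\]
The terms with $T_i>\delta$ total at most $2B\delta^{-d}n/S_n$, which tends to zero by \eqref{eq:slln}. As $\varepsilon$ is arbitrary, Markov's inequality proves the claim.

\medskip\noindent\emph{Step 3: Conclusion.}
Given the design, the errors $Y_i-m(\bX_i)$ are independent and centered, with variances at most $B^2$. Since $\sum_ia_i^2\le\max_ia_i$,
\begin{equation}\label{eq:risk}
\Ex\big[\,|\KR(\bx)-m(\bx)|\ \big|\ \bX_1,\dots,\bX_n\big]
\le B\big(\max_ia_i\big)^{1/2}+\sum_ia_iG_i .
\end{equation}
The right side is at most $3B$. It tends to zero in probability by Steps 1 and 2, because $a_i\le A_nv_i$ and $A_n=\Op(1)$. Hence $\Ex|\KR(\bx)-m(\bx)|\to0$, and dominated convergence gives $\Ex\int|\KR-m|f\to0$. Finally, $\sup_{\cX}|\RQK-\KR|\pto0$ by Lemma \ref{lem:gap}, so both conclusions pass to $\RQK$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strong}}

\begin{proof}
Keep the notation above. Since $T_1\le1$, we have $\Ex T_1^{-2p}=\infty$ for every $p\ge d/2$, so \eqref{eq:slln} still holds. For each $\delta>0$,
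\[
|\KR(\bx)-m(\bx)|\le\varphi_m(\delta)+2\|m\|_\infty A_n\delta^{-2p}\,n/S_n .
\]
Let $n\to\infty$ and then $\delta\downarrow0$. This gives pointwise convergence of $\KR$ in the required mode. As $|\KR|\le\|m\|_\infty$, Fubini's theorem and dominated convergence give integrated convergence in the same mode. Now apply Lemma \ref{lem:gap}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

\begin{proof}
Write $h=h_n$ and $q=q_n$, so that $q\le h\le\rho q$. Constants in $\lesssim$ and $\asymp$ depend only on $(d,p,\rho,\mathbf w)$. Let $t_1\le\dots\le t_n$ be the distances from $\bx\in\cX$ to the design points. Then $t_1\le h$ and $t_2\ge q$.

The open balls of radius $q$ about the $j$ nearest points are disjoint, so $jq^d\le(t_j+q)^d$. If $t_j>h$, the closed balls of radius $h$ about these points cover the cube $\bx+(t_j-h)(\cX-\bx)\subset\cX$ up to a null set, so $(t_j-h)^d\le jVh^d$. Together with $t_n\le1\le nVh^d$, this gives
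\[
t_j\asymp hj^{1/d}\quad(2\le j\le n),\qquad n\asymp h^{-d}.
\]

Put $H=\sum_{j=1}^nj^{-2p/d}$. For $\theta\lesssim h$, taking $\bx=\bx_i$ gives $1/c_i\asymp(\theta/h)^{2p}H$ for every $i$, and hence $A_n\lesssim1$. In particular, $\zeta_n(\bar\theta_n)=\mathcal O(h^{2p\delta}\log n)\to0$.

Now suppose $\zeta_n(\bar\theta_n)\le1/2$ and $\theta\le\bar\theta_n$. Then $(1+4q^2/\theta^2)^{-p}\le1/2$, so $\theta\lesssim h$. At any $\bx$, the $j$th nearest point therefore has kernel regression weight $\lesssim j^{-2p/d}/H$ for $j\ge2$. If $h\le t\le1/2$, then $t_j>t$ forces $j\ge2$ and $j\gtrsim(t/h)^d$. These indices have total weight $\lesssim(h/t)^{2p-d}$ when $p>d/2$. When $p=d/2$, their total weight is $\lesssim\log(1/t)/H\lesssim\log(1/t)/\log(1/h)$. Thus
\[
|\KR(\bx)-m(\bx)|\lesssim\varphi_m(t)+2\|m\|_\infty\psi_{p,n}(t).
\]
For $t>1/2$ the same bound follows from $\varphi_m(1)\le2\varphi_m(t)$. Lemma \ref{lem:gap} and $\zeta_n(\theta)\le\zeta_n(\bar\theta_n)$ finish the proof.
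\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}

From here on, $L=\log n$, $k_{ij}=(\theta_n^2+\|\bX_i-\bX_j\|^2)^{-p}$, $s_i=\sum_{j\ne i}k_{ij}$ and $\Delta_n=\min_{i\ne j}\|\bX_i-\bX_j\|$.

\subsubsection{Additional lemma for Proposition \ref{prop:fail}}

\begin{lemma}[Distances in a random sample]\label{lem:dist}
Let the $\bX_i$ be i.i.d.\ with a bounded density on $\cX$.
\begin{enumerate}
\item[(a)] $\Delta_n^d=\Op(n^{-2})$, and (i) implies $n^2\theta_n^d\to0$.
\item[(b)] Uniformly in $\bu\in\cX$, the variables $W_j=\|\bu-\bX_j\|^{-d}$ satisfy
\[
\Ex\min(W_1,n^2)\le CL,\qquad
\Ex\Big(\sum_{j=1}^nW_j\Big)^{1/2}\le C\sqrt{nL}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the birthday problem. Divide $\cX$ into $N=\lceil(n^2/M)^{1/d}\rceil^d$ equal cubes. By Maclaurin's inequality, the probability that no two points share a cube is largest when the cubes are equally likely. For large $n$ it is thus at most $\prod_{j<n}(1-j/N)\le e^{-n(n-1)/(2N)}$. Hence $\limsup_n\Pb\{\Delta_n^d>M/n^2\}\le e^{-M/2}$. Since $\zeta_n\ge(1+\Delta_n^2/\theta_n^2)^{-p}$, condition (i) gives $\theta_n/\Delta_n\pto0$, and so $n^2\theta_n^d\to0$.

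For (b), integrating the bound $\Pb\{W_1>t\}\le C/t$ gives the first inequality and also $\Ex[\sqrt{W_1}\,\Ind\{W_1>n\}]\le C/\sqrt n$. Now take expectations in
\[
\Big(\sum_jW_j\Big)^{1/2}\le\Big(\sum_j\min(W_j,n)\Big)^{1/2}+\sum_j\sqrt{W_j}\,\Ind\{W_j>n\},
\]
using Jensen's inequality for the first term.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:fail}}

\begin{proof}
Since $2p/d\ge1$ and $\max_is_i\ge(\theta_n^2+\Delta_n^2)^{-p}$,
\[
\frac1{A_n}\le\frac{s_1}{\max_is_i}
\le\Big\{(\theta_n^2+\Delta_n^2)^{d/2}\sum_{j=2}^n\|\bX_1-\bX_j\|^{-d}\Big\}^{2p/d}.
\]
By Lemma \ref{lem:dist}, the expression in braces is $\Op(L/n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loo}}

\subsubsection{Additional lemmas for Theorem \ref{thm:loo}}

The first lemma uses an elementary form of the ``3G inequality'' of potential theory. The second is a multiscale version of a covering argument familiar in kernel regression \citep{DW}. Both are deterministic.

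\begin{lemma}[Comparison without a bounded ratio]\label{lem:gap2}
There are $\zeta_*,C>0$, depending only on $p$, such that $\zeta_n\le\zeta_*$ implies
\[
|\RQK(\bx)-\KR(\bx)|\le C\{\zeta_n+\|\br(\bx)\|_\infty\}\|\by\|_\infty
\]
for every $\bx\in\cX$ and every positive $\bc$.
\end{lemma}

\begin{proof}
Put $K=4^p$ and $\zeta_*=1/\{2K(1+K)\}$, and label the points so that $\bx_1$ is nearest to $\bx$. Doubling a distance divides the kernel by at most $K$. The triangle inequality therefore gives $\min(E_{ij},r_j)\le Kr_i$, and also $r_j\le KE_{1j}$ for $j\ne1$. Hence
\[
E_{ij}r_j\le Kr_i(E_{ij}+r_j),\qquad\sum_{j\ne1}r_j\le K\zeta_n .
\]
From $\bz=\br-\bE\bz$ we get $|z_1|\le\|\bz\|_\infty\le2\|\br\|_\infty=2r_1$. With $M=\max_j|z_j|/r_j$, it follows that
\[
\sum_jE_{ij}|z_j|\le Kr_i\{2(\zeta_n+r_1)+M(1+K)\zeta_n\}.
\]
Using $\bz=\br-\bE\bz$ again gives $M\le1+3K+M/2$, so $M\le2+6K$. Substitute the last display into \eqref{eq:gap}.
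\end{proof}

\begin{lemma}[Sum of the coefficients over a ball]\label{lem:ball}
Let $p=d/2$ and $\theta_n\le n^{-1/d}$. For all large $n$, all $\bx\in\cX$ and all $t\ge n^{-1/(2d)}$,
\[
\sum_{\|\bX_i-\bx\|\le t}\frac1{s_i}\le\frac{Ct^d}{L},\qquad C=C(d,\mathbf w).
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of integers $\ell$ with $\sqrt n\le2^{\ell d}\le n$, so that $|\Lambda|\asymp L$. Partition $\cX$ into cubes of side $2^{-\ell}$, and let $N_{i\ell}\ge1$ count the sample points in the cube containing $\bX_i$.

We claim that $\sum_{\ell\in\Lambda}2^{\ell d}N_{i\ell}\le Cs_i$. A point $\bX_j$ with $j\ne i$ is counted only at levels where $2^{-\ell}\ge\max(\theta_n,\|\bX_i-\bX_j\|)$, so it contributes a geometric sum bounded by $Ck_{ij}$. The point $\bX_i$ contributes at most $2n$, while $s_i\ge2^{-d/2}(n-1)$. This proves the claim, and the Cauchy--Schwarz inequality gives
\[
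\frac{|\Lambda|^2}{s_i}\le C\sum_{\ell\in\Lambda}\frac{2^{-\ell d}}{N_{i\ell}} .
\]
Sum over the $\bX_i$ in the ball. For each $\ell$, the sum of $2^{-\ell d}/N_{i\ell}$ is at most the total volume of the cubes meeting the ball. This is at most $V(2t)^d$, because $2^{-\ell}\le t$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:loo}}

\begin{proof}
Fix $\bx$ as in Appendix \ref{app:main} and keep its notation. Steps 1 and 2 there did not use (ii). Put $b_i=c_ir_i=k_i/s_i$ and $U=\sum_ib_i$, so that $a_i=b_i/U$. We show that
\begin{equation}\label{eq:two}
1/U=\Op(1),\qquad\max_ib_i+\sum_ib_iG_i\pto0 .
\end{equation}

By Lemma \ref{lem:dist}, $\theta_n\le n^{-1/d}$ eventually and $S_n=\Op(nL)$. Fix $0<\varepsilon\le1/(2d)$ and let $S_n'=\sum_{T_j>n^{-\varepsilon}}k_j$. By \eqref{eq:leb}, $\Ex S_n'$ is of exact order $nL$. Each summand is at most $\sqrt n$, so $\operatorname{Var}S_n'\le\sqrt n\,\Ex S_n'$. Chebyshev's inequality gives
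\[
nL/S_n\le nL/S_n'=\Op(1).
\]

With probability tending to one, every $k_i$ is at most $n^2$. Conditioning on $\bX_i$ and applying Lemma \ref{lem:dist}(b) gives $\Ex[\min(k_i,n^2)\sqrt{s_i}]\le CL\sqrt{nL}$. Thus $\sum_ik_i\sqrt{s_i}=\Op((nL)^{3/2})$. H\"older's inequality $S_n^3\le U(\sum_ik_i\sqrt{s_i})^2$ now proves the first part of \eqref{eq:two}.

If $T_i\le n^{-\varepsilon}<T_j$, then $\|\bX_i-\bX_j\|\le2T_j$. So every $i$ with $T_i\le n^{-\varepsilon}$ satisfies $s_i\ge2^{-d}S_n'$, that is,
\[
b_i\le M_nv_i,\qquad M_n=2^dS_n/S_n'=\Op(1).
\]
The other points lie in at most $1+\varepsilon\log_2n$ shells $t/2<T_i\le t$ with $t>n^{-\varepsilon}$. On such a shell $k_i\le(2/t)^d$, so by Lemma \ref{lem:ball} it contributes at most $C/L$ to $\sum_ib_i$. Consequently,
\[
\max_ib_i+\sum_ib_iG_i\le M_n\Big(\max_iv_i+\sum_iv_iG_i\Big)+C(\varepsilon+1/L),
\]
with $C$ independent of $\varepsilon$. Steps 1 and 2, followed by $\varepsilon\downarrow0$, prove the second part of \eqref{eq:two}.

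By \eqref{eq:risk} and \eqref{eq:two}, $\KR(\bx)\pto m(\bx)$. Also $\|\br(\bx)\|_\infty=\theta_n^d\max_ik_i=\Op(n\theta_n^d)$ tends to zero in probability, so Lemma \ref{lem:gap2} gives $\RQK(\bx)\pto m(\bx)$. On the event $\{\zeta_n\le\zeta_*\}$, whose probability tends to one, the same lemma bounds $|\RQK|$ by a constant throughout $\cX$. Dominated convergence yields
\[
\Ex\Big[\Ind\{\zeta_n\le\zeta_*\}\int_{\cX}|\RQK-m|f\Big]\to0,
\]
which proves the integrated conclusion.
\end{proof}

\end{document}
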